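# Sharp Lower Bounds for Conditional Importance Sampling in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional importance sampling weights each reward by the conditional expectation of the likelihood ratio given a statistic of the trajectory. Liu, Bacon and Brunskill showed that coarser statistics can increase the variance, and proposed lower bounds for this class as an open direction. We prove such bounds with the best possible constants. If the statistics retain the current state and action, the second moment is at least $1/8$ of that of stationary importance sampling. This holds at every horizon, even for statistics that look into the future. For every integer $p\ge2$, the sharp constant for the $p$-th moment is $p!/p^{2p}$. For unrestricted statistics the benchmark is the reward-conditioned estimator, and the sharp constant at horizon $T$ is $4/(1+\sqrt T)^2$. Finally, crude importance sampling itself can beat the stationary estimator in variance by a factor approaching $3+2\sqrt2$, and approaching $8$ if the target policy depends on the history.

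## 1. Introduction

In off-policy evaluation, trajectories collected under one policy are used to estimate the value of another. Crude importance sampling (IS) and its per-decision variant (PDIS) correct for the mismatch with products of likelihood ratios (Precup et al., 2000). Stationary importance sampling (SIS) avoids these products by using ratios of state–action distributions (Liu et al., 2018; Xie et al., 2019).

Liu, Bacon and Brunskill (2020) observed that all three estimators condition the likelihood ratio on a statistic that varies with time. A coarser statistic lowers the variance of each weighted reward, but their two-step examples show that it can raise the variance of the sum. SIS is therefore not optimal even among estimators whose statistics contain the state and action. Their discussion names other statistics, and lower bounds on the whole class, as directions for future work.

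We determine how much can be gained by choosing the statistics well. A term-by-term comparison leaves room for a gain of a factor $T$ in the second moment. When the statistics contain the state and action, we show that the largest possible gain over SIS is exactly $8$. The bound covers every nonnegative weighting that is unbiased for all rewards. It is approached by an estimator that almost always keeps a single reward, chosen after seeing the whole trajectory.

The answer changes if the statistics may discard the state. The best statistic for each term is then the reward itself (Rowland et al., 2020). We show that the largest possible gain over this choice is exactly $(1+\sqrt T)^2/4$, and that crude IS can approach it.

Section 3 shows which forms of lower bound are impossible, and Section 4 develops the inequalities we need. Section 5 gives the lower bounds. Section 6 constructs the long-horizon examples. Complete proofs are in the appendices.

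## 2. Notation and Problem Setting

We work with a Markov decision process (MDP) with horizon $T$ and rewards $r_t=r_t(s_t,a_t)\in[0,1]$. Any discount factor is absorbed into $r_t$. Transitions and policies may depend on $t$, which can always be made part of the state. The lower bounds hold on general state spaces, and all examples are finite.

Expectations and norms are taken under the Markov behavior policy $\mu$, so $X_t=(s_t,a_t)$ is a Markov chain. The target policy $\pi$ is absolutely continuous with respect to $\mu$, and is Markov unless stated otherwise. Its value is $v^\pi=\mathbb E_\pi[\sum_t r_t]$. With $d^\pi_t$ and $d^\mu_t$ the laws of $X_t$, put
$$\rho_t=\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad \rho_{1:t}=\prod_{k\le t}\rho_k,\qquad w_t=\frac{d^\pi_t(X_t)}{d^\mu_t(X_t)}=\mathbb E[\rho_{1:T}|X_t].$$

An (extended) *conditional importance sampling estimator* has the form
$$\hat v_\phi=\sum_{t=1}^T r_t\,\mathbb E[\rho_{1:T}|\phi_t],$$
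where $\phi_t$ is a statistic of the trajectory given which $r_t$ and $\rho_{1:T}$ are independent. Appending $r_t$ to $\phi_t$ does not change the weight, so we assume that $\phi_t$ determines $r_t$. All these estimators are unbiased. The choices $\phi_t=X_{1:T}$, $X_{1:t}$, $X_t$ and $r_t$ give $\hat v_{\rm IS}$, $\hat v_{\rm PDIS}$, $\hat v_{\rm SIS}$ and the reward-conditioned estimator $\hat v_{\rm REW}$. As in Liu et al. (2020), all weights are supplied by an oracle.

**Definition 1 (Balanced estimator).** An estimator $\hat v=\sum_t W_tr_t$ is *balanced* if $W_t\ge0$ and $\mathbb E[W_t|X_t]=w_t$ for all $t$.

The weights may depend on the entire trajectory, on the MDP and on external randomness. The second condition says that the same weights would be unbiased for every reward function. If each $\phi_t$ determines $X_t$, then $\hat v_\phi$ is balanced.

We say that $\hat v$ *beats $\hat v'$ by a factor approaching $C$* if, along some sequence of finite problems,
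$$\liminf \frac{\mathbb E[\hat v'^2]}{\mathbb E[\hat v^2]}\ge C\qquad\text{and}\qquad \frac{(v^\pi)^2}{\mathbb E[\hat v^2]}\to0 .$$
The second condition ensures that the factor also holds for the variances.

## 3. Counterexamples

We first show that the reversals found by Liu et al. (2020) do not depend on special dynamics.

**Proposition 1.** *Fix finite dynamics and policies with $\rho_t>0$ for all $t$. Unless SIS and PDIS have identical weights, some reward function gives $\mathrm{Var}(\hat v_{\rm SIS})>\mathrm{Var}(\hat v_{\rm PDIS})$. Unless PDIS and IS have identical weights, some reward function gives $\mathrm{Var}(\hat v_{\rm PDIS})>\mathrm{Var}(\hat v_{\rm IS})$.*

A comparison that holds for all rewards must therefore lose something. Two small examples show what must be lost. In both, the only decision is made at the first step and $\mu$ is uniform.

*Example (a).* Two actions have target probabilities $3/4$ and $1/4$, and rewards $0$ and $1$. Both lead to the same state, which pays $1/2$. Then $\hat v_{\rm IS}=3/4$ always, while $\hat v_{\rm SIS}$ is $1/2$ or $1$.

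*Example (b).* The actions are $0,\dots,T$, and the state remembers the choice. Action $0$ pays $1$ at every step, and action $j\ge1$ pays $1$ at step $j$ only. The target is uniform on $1,\dots,T$. Then $\hat v_{\rm IS}=\frac{T+1}{T}\mathbf 1\{j\neq0\}$, while $\hat v_{\rm REW}$ gives each unit reward the weight $\frac{T+1}{2T}$.

| | $v^\pi$ | IS and PDIS | SIS | REW |
|---|---|---|---|---|
| Example (a) | $3/4$ | $0$ | $1/16$ | $1/16$ |
| Example (b) | $1$ | $1/T$ | $1/T$ | $(T-1)^2/(4T)$ |

*Table 1. The value, and the exact variance of each estimator.*

Example (a) rules out a purely multiplicative comparison of variances, so we compare second moments. Example (b) shows that discarding the state can cost a factor of order $T$ even in the second moment.

## 4. Sums of Conditional Expectations

Throughout this section, $Y_1,\dots,Y_T$ are nonnegative random variables and $B=\sum_tY_t$. They need not be adapted to any filtration. We begin with a bound that uses no structure.

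**Lemma 1.** *For arbitrary $\sigma$-fields $\mathcal H_1,\dots,\mathcal H_T$,*
$$\Big\|\sum_t\mathbb E[Y_t|\mathcal H_t]\Big\|_2\le\frac{1+\sqrt T}{2}\,\|B\|_2 .$$

For nested $\sigma$-fields the dependence on $T$ disappears. This is the classical dual form of Doob's inequality (Burkholder et al., 1972; Garsia, 1973).

**Lemma 2.** *If the $\mathcal H_t$ are increasing, or decreasing, and $1<\alpha<\infty$, then $\|\sum_t\mathbb E[Y_t|\mathcal H_t]\|_\alpha\le\alpha\|B\|_\alpha$.*

Now let $X$ be a Markov chain and $S=\sum_t\mathbb E[Y_t|X_t]$. Conditioning on $X_{1:t}$ and then on $X_{t:T}$ is the same as conditioning on $X_t$. Two applications of Lemma 2 thus give $\mathbb E[S^p]\le p^{2p}\,\mathbb E[B^p]$.

That bound is too large by a factor $p!$. To remove it, we consider ordered pairs of times, and condition the earlier term on the past and the later term on the future.

**Lemma 3.** *Let $X$ be a Markov chain, let $Y_t,Y'_t\ge0$, and let $1/\alpha+1/\alpha'=1$ with $1<\alpha<\infty$. Then*
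$$\sum_{s\le t}\mathbb E\big[\mathbb E[Y'_s|X_s]\,\mathbb E[Y_t|X_t]\big]\le\alpha\alpha'\,\Big\|\sum_sY'_s\Big\|_{\alpha'}\Big\|\sum_tY_t\Big\|_\alpha .$$

**Lemma 4.** *Let $X$ be a Markov chain. For every integer $p\ge2$,*
$$\mathbb E[S^p]\le\frac{p^{2p}}{p!}\,\mathbb E[B^p].$$
*If $B\le M$, then also $\mathbb E[S^p]\le4\,p!\,(4M)^{p-2}\,\mathbb E[B^2]$.*

*Proof Sketch.* For $p=2$, the second moment is at most twice the sum in Lemma 3 with $Y'=Y$, which gives $2\cdot4=8$. For larger $p$, Lemma 3 bounds the norm of the operator that sums a function over the future of the chain. The $p$-th moment involves $p-1$ applications of this operator, and we use the exponent $\alpha=p/k$ for the $k$-th one. $\square$

## 5. Finite-Horizon Analysis

The bounds in this section hold in every MDP and at every horizon. They need no ergodicity and no bound on the likelihood ratios.

**Theorem 1 (Lower bound for balanced estimators).** *For every balanced estimator $\hat v$ and every integer $p\ge2$,*
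$$\mathbb E[\hat v^p]\ge\frac{p!}{p^{2p}}\,\mathbb E[\hat v_{\rm SIS}^p].$$
*In particular,*
$$\mathrm{Var}(\hat v)\ge\tfrac18\mathrm{Var}(\hat v_{\rm SIS})-\tfrac78(v^\pi)^2 .$$
*The same holds for history-dependent target policies.*

If SIS has a large relative variance on a problem, then so does every balanced estimator. Knowing the model and inspecting the future can recover at most a constant factor.

The higher moments also transfer exponential concentration from any bounded balanced estimator to SIS.

**Corollary 1.** *Suppose some balanced estimator satisfies $\hat v\le M$. Let $\bar v$ be the average of $\hat v_{\rm SIS}$ over $N$ independent trajectories. For $x>0$, with probability at least $1-2e^{-x}$,*
$$|\bar v-v^\pi|\le4\sqrt{\frac{x\,\mathbb E[\hat v^2]}{N}}+\frac{4Mx}{N}.$$

The horizon does not appear, although the direct bound on the range of $\hat v_{\rm SIS}$ is $TM$.

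SIS cannot be the benchmark for statistics that discard the state. With constant rewards, for instance, $\hat v_{\rm REW}$ is exact while the variance of SIS can be arbitrarily large. We therefore compare the full class with $\hat v_{\rm REW}$.

**Theorem 2 (Lower bound for all statistics).** *Every conditional importance sampling estimator satisfies*
$$\mathbb E[\hat v_\phi^2]\ge\frac{4}{(1+\sqrt T)^2}\,\mathbb E[\hat v_{\rm REW}^2].$$
*The constant is sharp for every $T$. There are problems of horizon $T$ in which IS, PDIS and SIS coincide and beat $\hat v_{\rm REW}$ by a factor approaching $(1+\sqrt T)^2/4$.*

The two theorems differ because the states form a Markov chain while the rewards need not.

## 6. Asymptotic Analysis

We now let the horizon grow and show that none of the moment constants in Theorem 1 can be improved.

**Theorem 3 (Sharpness).** *For every integer $p\ge2$ and every $\delta>0$, there are a finite MDP, Markov policies, and statistics $\phi_t=(X_t,I_t)$ with $I_t\in\{0,1\}$ such that*
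$$\mathbb E[\hat v_{\rm SIS}^p]>\Big(\frac{p^{2p}}{p!}-\delta\Big)\mathbb E[\hat v_\phi^p].$$
*For $p=2$, these estimators beat SIS by a factor approaching $8$.*

*Proof Sketch.* The state follows one excursion of a simple random walk, started at a random time. Outside a rare event, the bit $I_t$ marks the first visit to the highest level. We choose the rewards so that $\hat v_\phi$ is approximately the $p$-th root of this level, set to zero above $n$. The maximum equals $k$ with probability $1/(k(k+1))$, so the $p$-th moment is about $\log n$. SIS collects reward along the whole excursion. The Green function of the walk shows that its $p$-th moment is about $(p^{2p}/p!)\log n$. $\square$

The statistics in Theorem 3 are designed for the problem. The next result shows that much of the gap can be realized with no conditioning at all.

**Theorem 4 (Crude IS against SIS).** *In finite MDPs with deterministic transitions, crude IS beats SIS by a factor approaching*

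1. *$3+2\sqrt2\approx5.83$, with Markov target policies;*
2. *$8$, with history-dependent target policies.*

By Theorem 1, the second factor is the best possible. For comparison, the largest ratio $\mathrm{Var}(\hat v_{\rm SIS})/\mathrm{Var}(\hat v_{\rm IS})$ in Table 1 of Liu et al. (2020) is $5/3$, and the corresponding ratio of second moments is about $1.04$.

*Proof Sketch.* We use rewards of widely separated sizes, so that one step dominates each return. The target policy then sets the value of crude IS freely. For part 2 we use the random walk again. For part 1 we use a chain whose paths first branch and then merge, so every decision is made at a state that records its history. $\square$

By duality, our results also give a sharp analogue of Doob's maximal inequality for conditioning on the present state.

**Corollary 2.** *For every Markov chain $X$ and every square-integrable random variable $V$,*
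$$\mathbb E\Big[\max_t\mathbb E[V|X_t]^2\Big]\le8\,\mathbb E[V^2],$$
*and $8$ is the best constant.*

## 7. Related Work

The class we study was introduced by Liu et al. (2020) and, concurrently, by Rowland et al. (2020). The former give counterexamples, covariance conditions for variance reduction, and growth rates in the horizon. The latter identify the best statistic for a single term (their Proposition 4.4). That settles the non-extended case, in which the whole return is treated as one term, and it motivates $\hat v_{\rm REW}$. Theorem 2 gives the exact cost of applying their rule to each reward separately.

In simulation, Glasserman (1993) gives correlation and monotonicity conditions under which conditioning the summands helps. Recent treatments by Xie et al. (2026, Appendix A.2) and Chen et al. (2026, Section 5.1) state the term-by-term comparison and note that it does not extend to the sum. We know of no earlier sharp lower bound for the full class, or for balanced estimators that may look ahead.

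The efficiency bounds of Jiang and Li (2016) and Kallus and Uehara (2020) concern a different question. They allow control variates and vanish in deterministic environments, where the variance of weighting alone can be very large.

Our proofs use several classical ideas. Lemma 2 already gives the factor $4$ for a single forward or backward conditioning, and $16$ for both. Combining the two directions of time is familiar from Lyons and Zheng (1988). The expansion of moments over ordered times is Kac's formula (see Fitzsimmons and Pitman, 1999). For symmetric Markov processes and $\alpha=2$, the operator bound behind Lemma 4 corresponds to Maz'ya's capacitary inequality with constant $4$ (Vondraček, 1996; Fukushima and Uemura, 2003). Our examples use critical power laws, as do the standard extremal examples for the Hardy and Doob inequalities.

## 8. Discussion

Among nonnegative weightings that are unbiased for all rewards, SIS is optimal in second moment up to a factor of exactly $8$. Large gains within conditional importance sampling therefore require discarding part of the state. Doing so carries a risk: the statistic that is best for every term can lose a factor of $(1+\sqrt T)^2/4$ on the sum.

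Our bounds use the nonnegativity of rewards and weights, so they do not cover control variates. The variance bound in Theorem 1 is informative only when $\mathrm{Var}(\hat v_{\rm SIS})>7(v^\pi)^2$, and we do not claim that its additive constant is optimal.

Two constants remain open. We have not determined the sharp constant for non-integer $p$. For crude IS with a Markov target policy, we have shown only that the largest advantage over SIS in second moment lies between $3+2\sqrt2$ and $8$.

## A. Proof of Proposition 1

The estimators have the same mean, so it suffices to compare second moments.

For the first claim, let $t$ be the first time at which $\rho_{1:t}\ne w_t$ with positive probability. Then $t\ge2$, and $\rho_{1:t}=w_{t-1}\rho_t$ is a function of $(X_{t-1},X_t)$. It has the same mean as $w_t$, so $\rho_{1:t}<w_t$ on some transition $(x,y)$ of positive probability. Set $r_{t-1}=\mathbf 1\{X_{t-1}=x\}$ and $r_t=\epsilon\mathbf 1\{X_t=y\}$, with all other rewards zero. Then
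$$\mathbb E[\hat v_{\rm SIS}^2-\hat v_{\rm PDIS}^2]=2\epsilon\,\mathbb E\big[w_{t-1}(w_t-\rho_{1:t})\mathbf 1\{X_{t-1}=x,X_t=y\}\big]+O(\epsilon^2),$$
which is positive for small $\epsilon$.

For the second claim, let $t\ge2$ be the last time at which $\rho_t\neq1$ with positive probability. Choose a reachable value $y$ of $X_t$ at which $\rho_t<1$. Set $r_t=\mathbf 1\{X_t=y\}$ and $r_{t-1}=\epsilon$, with all other rewards zero. Then
$$\mathbb E[\hat v_{\rm PDIS}^2-\hat v_{\rm IS}^2]=2\epsilon\,\mathbb E\big[\rho_{1:t}\rho_{1:t-1}(1-\rho_t)\mathbf 1\{X_t=y\}\big]+O(\epsilon^2),$$
which is again positive for small $\epsilon$. $\square$

## B. Proofs for Sums of Conditional Expectations

We may assume that the norms on the right-hand sides are finite.

### B.1. Proof of Lemma 1

Write $P_t=\mathbb E[\,\cdot\,|\mathcal H_t]$ and $S=\sum_tP_tY_t\in L^2$. Since $P_t$ is an orthogonal projection, $\|P_tS-S/2\|_2=\|S\|_2/2$. Pointwise,
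$$0\le\max_tP_tS\le\frac S2+\Big(\sum_t(P_tS-S/2)^2\Big)^{1/2}.$$
Hence $\|\max_tP_tS\|_2\le\frac{1+\sqrt T}{2}\|S\|_2$. It follows that
$$\|S\|_2^2=\sum_t\mathbb E[Y_t\,P_tS]\le\mathbb E\big[B\max_tP_tS\big]\le\frac{1+\sqrt T}{2}\|B\|_2\|S\|_2.\qquad\square$$

### B.2. Proof of Lemma 2

We recall the standard argument. Let $\alpha'$ be conjugate to $\alpha$, and let $V\ge0$ satisfy $\|V\|_{\alpha'}=1$. Doob's inequality gives $\|\max_t\mathbb E[V|\mathcal H_t]\|_{\alpha'}\le\alpha$. Therefore
$$\mathbb E\Big[V\sum_t\mathbb E[Y_t|\mathcal H_t]\Big]=\sum_t\mathbb E\big[Y_t\,\mathbb E[V|\mathcal H_t]\big]\le\alpha\|B\|_\alpha .$$
Take the supremum over $V$. $\square$

### B.3. Proof of Lemma 3

Let $A_s=\mathbb E[Y'_s|X_{1:s}]$ and $D_t=\mathbb E[Y_t|X_{t:T}]$. The Markov property, in the two directions of time, gives
$$\mathbb E[D_t|X_{1:t}]=\mathbb E[Y_t|X_t],\qquad \mathbb E[A_s|X_{s:T}]=\mathbb E[Y'_s|X_s].$$
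For $s\le t$, the variable $A_s$ is a function of $X_{1:t}$, and $\mathbb E[Y_t|X_t]$ is a function of $X_{s:T}$. Thus
$$\mathbb E[A_sD_t]=\mathbb E\big[A_s\,\mathbb E[Y_t|X_t]\big]=\mathbb E\big[\mathbb E[Y'_s|X_s]\,\mathbb E[Y_t|X_t]\big].$$
The products $A_sD_t$ with $s>t$ are nonnegative. So the sum in the lemma is at most
$$\mathbb E\Big[\sum_sA_s\sum_tD_t\Big]\le\Big\|\sum_sA_s\Big\|_{\alpha'}\Big\|\sum_tD_t\Big\|_\alpha .$$
Apply Lemma 2 to each factor. $\square$

### B.4. Proof of Lemma 4

With the convention $0/0=0$, define
$$\lambda_t=Y_t/B,\qquad q_t=\mathbb E[\lambda_t|X_t],\qquad f_t=\mathbb E[Y_t|X_t],\qquad g_t=f_t/q_t .$$
Note that $f_t=0$ almost surely on $\{q_t=0\}$, so $f_t=q_tg_t$.

We identify a function $h$ of $(t,x)$ with the sequence $h_t=h(t,X_t)$. Define a finite measure $\nu$ on the pairs $(t,x)$ by
$$\int h\,d\nu=\sum_t\mathbb E[q_th_t]=\sum_t\mathbb E[\lambda_th_t],$$
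and write $|h|_\alpha$ for the norm in $L^\alpha(\nu)$. The conditional Hölder inequality gives $q_tg_t^p\le\mathbb E[\lambda_tB^p|X_t]$. Summing over $t$,
$$|g|_p\le\|B\|_p.\tag{1}$$

For $h\ge0$, define
$$(\mathcal Kh)_s=\sum_{t\ge s}\mathbb E[q_th_t|X_s].$$
Since $\sum_t\lambda_t\le1$, Jensen's inequality gives $\|\sum_t\lambda_th_t\|_\alpha\le|h|_\alpha$. For $h'\ge0$, apply Lemma 3 to the variables $\lambda_sh'_s$ and $\lambda_th_t$:
$$\int h'\,\mathcal Kh\,d\nu=\sum_{s\le t}\mathbb E[q_sh'_s\,q_th_t]\le\alpha\alpha'\,|h'|_{\alpha'}|h|_\alpha .$$
By duality,
$$|\mathcal Kh|_\alpha\le\alpha\alpha'\,|h|_\alpha\qquad(1<\alpha<\infty).\tag{2}$$

Put $h^{(1)}=g$ and $h^{(k+1)}=g\cdot\mathcal Kh^{(k)}$. By induction and the Markov property,
$$q_sh^{(k)}_s=\mathbb E\Big[\sum_{s=t_1\le t_2\le\dots\le t_k}f_{t_1}\cdots f_{t_k}\,\Big|\,X_s\Big].$$
Every multinomial coefficient in the expansion of $S^p$ is at most $p!$. Hence
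$$\mathbb E[S^p]\le p!\,|h^{(p)}|_1.\tag{3}$$
For $1\le k<p$, Hölder's inequality and (2) with $\alpha=p/k$ give
$$|h^{(k+1)}|_{p/(k+1)}\le\frac{p^2}{k(p-k)}\,|g|_p\,|h^{(k)}|_{p/k}.$$
The first claim now follows from (1), (3) and the identity
$$p!\prod_{k=1}^{p-1}\frac{p^2}{k(p-k)}=\frac{p^{2p}}{p!}.\tag{4}$$

If $B\le M$, then $g\le M$. Inequality (2) with $\alpha=2$ gives $|h^{(k+1)}|_2\le4M|h^{(k)}|_2$. Therefore
$$|h^{(p)}|_1\le4\,|g|_2\,|h^{(p-1)}|_2\le4(4M)^{p-2}|g|_2^2 .$$
Combine this with (3), and with (1) for the exponent $2$. $\square$

## C. Proofs for the Finite-Horizon Analysis

### C.1. Proof of Theorem 1

Let $Y_t=W_tr_t$. Then $\sum_tY_t=\hat v$ and $\sum_t\mathbb E[Y_t|X_t]=\hat v_{\rm SIS}$, so Lemma 4 gives the moment bound. The variance bound is the case $p=2$, since both estimators have mean $v^\pi$. Only the Markov property under $\mu$ was used. $\square$

### C.2. Proof of Corollary 1

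We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). Suppose that independent variables $V_i$ satisfy $\sum_i\mathbb E|V_i|^p\le\frac{p!}{2}\,b\,c^{p-2}$ for all integers $p\ge2$. Then
$$\Pr\Big(\Big|\sum_i(V_i-\mathbb EV_i)\Big|>\sqrt{2bx}+cx\Big)\le2e^{-x}.$$
By Lemma 4, $N$ independent copies of $\hat v_{\rm SIS}$ satisfy the hypothesis with $b=8N\,\mathbb E[\hat v^2]$ and $c=4M$. $\square$

### C.3. Proof of Theorem 2

For the bound, apply Lemma 1 with $Y_t=r_t\mathbb E[\rho_{1:T}|\phi_t]$ and $\mathcal H_t=\sigma(r_t)$. Since $\phi_t$ determines $r_t$, we have $\sum_t\mathbb E[Y_t|r_t]=\hat v_{\rm REW}$.

For sharpness, let $\kappa=1+\sqrt T$, so that $T-1=\kappa(\kappa-2)$. The only decision is the first action $(i,j)$, where $0\le i\le n$ and $1\le j\le T$. The state remembers this action, so IS, PDIS and SIS coincide. Let $\mu(i,j)=c\,\kappa^{-2i}/T$, where the normalizing constant $c$ lies in $[3/4,1]$. For $\epsilon\in(0,1)$, set
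$$r_t=\begin{cases}\epsilon^{n-i}&t=j,\\ \epsilon^{n-i+1}&t\ne j.\end{cases}$$
Let $G=\sum_tr_t$. Define $\pi$ by $\rho_1=\kappa^i/(c_\epsilon G)$, where $c_\epsilon=\mathbb E[\kappa^i/G]$. Then $c_\epsilon\hat v_{\rm IS}=\kappa^i$, which has second moment $c(n+1)$ and mean at most $2$.

As $\epsilon\to0$, we have $c_\epsilon\rho_1r_t\to\kappa^i\mathbf 1\{j=t\}$. For $0\le m<n$, the event $\{r_t=\epsilon^{n-m}\}$ consists of the action $(m,t)$ and the $T-1$ actions $(m+1,j)$ with $j\ne t$. On this event,
$$c_\epsilon\,\mathbb E[\rho_1r_t|r_t]\to\frac{\kappa^m}{1+(T-1)\kappa^{-2}} .$$
So on every action $(i,j)$ with $1\le i<n$,
$$c_\epsilon\hat v_{\rm REW}\to\frac{\kappa^i+(T-1)\kappa^{i-1}}{1+(T-1)\kappa^{-2}}=\frac\kappa2\,\kappa^i .$$
The limiting ratio of second moments is therefore at least $\frac{\kappa^2}{4}\cdot\frac{n-1}{n+1}$. Let $n\to\infty$. $\square$

## D. Proofs for the Asymptotic Analysis

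### D.1. The random walk construction

Fix an integer $p\ge2$. Let $\xi_0=1,\xi_1,\dots$ be a simple symmetric random walk absorbed at $0$. Let $\zeta$ be its absorption time, which is almost surely finite, and let $H$ be its maximum. We use two standard facts:

- $\Pr(H=k)=1/(k(k+1))$ for $k\ge1$.
- Starting from $j\ge1$, the expected number of visits to $k\ge1$, counting time zero, is $2\min(j,k)$.

Let $U$ be independent of the walk and uniform on $\{1,\dots,L\}$. For $1\le t\le L$, set $Z_t=\star$ if $t<U$, and $Z_t=\xi_{t-U}$ otherwise. This is a finite Markov chain. Let $\sigma$ be the first time at which $Z$ attains its maximum over $[U,L]$.

Let $g(k)=k^{1/p}$ for $1\le k\le n$, and $g=0$ at all other states. Define
$$q_t(k)=\Pr(\sigma=t\,|\,Z_t=k),\qquad B=g(Z_\sigma),\qquad S=\sum_tg(Z_t)q_t(Z_t).$$
Equivalently, $S=\sum_t\mathbb E[B\mathbf 1\{\sigma=t\}|Z_t]$.

**Lemma 5.** *For fixed $n$, we have $\lim_L\mathbb E[B^p]=\sum_{k\le n}\frac1{k+1}$ and $\lim_L\mathbb E[B]<3$. Moreover,*
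$$\liminf_{n\to\infty}\,\liminf_{L\to\infty}\frac{\mathbb E[S^p]}{\log n}\ge\frac{p^{2p}}{p!}.$$

*Proof.* We have $Z_\sigma=H$ whenever $U+\zeta\le L$, and this event has probability tending to one. Since $g$ is bounded and $\sum_kk^{-3/2}<3$, the claims about $B$ follow.

For $k\ge1$,
$$\Pr(Z_t=k)=\frac1L\sum_{i<t}\Pr(\xi_i=k)\le\frac2L .$$
Fix $m$, and suppose $m\le t\le L-m$. Given a walk with $\zeta\le m$, there is a value of $U$ that places its first maximum at time $t$, and the excursion then ends by time $L$. This value has probability $1/L$. Hence
$$q_t(k)\ge\tfrac12\Pr(H=k,\ \zeta\le m).$$
This bound applies to every step of the excursion on the event $\{\zeta\le m,\ m\le U\le L-2m\}$. Let $L\to\infty$ and then $m\to\infty$. Monotone convergence gives
$$\liminf_L\mathbb E[S^p]\ge\mathbb E\Big[\Big(\sum_{i<\zeta}f(\xi_i)\Big)^p\Big],\qquad f(k)=\frac{g(k)}{2k(k+1)}.$$

Expand the power. Keep only tuples of distinct times at which, in time order, consecutive levels differ. With $k_0=1$, the Markov property bounds the right side below by
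$$p!\sum_{\substack{1\le k_1,\dots,k_p\le n\\ k_{i}\ne k_{i-1}\ (i\ge2)}}\ \prod_{i=1}^p\frac{\min(k_{i-1},k_i)\,k_i^{1/p}}{k_i(k_i+1)}.\tag{5}$$

Fix $R>1$ and $\eta\in(0,1)$, and let
$$F_R(b)=\int_{1/R}^R\min(1,y)\,y^{b-2}\,dy .$$
By convergence of Riemann sums, there is $j_0$ such that for all $j\ge j_0$ and all $b\in\{1/p,\dots,(p-1)/p\}$,
$$\sum_{\substack{j/R\le k\le Rj\\k\ne j}}\frac{\min(j,k)\,k^b}{k(k+1)}\ge(1-\eta)F_R(b)\,j^b.\tag{6}$$

Restrict (5) to $j_0R^p\le k_1\le nR^{-p}$ and to $k_i/k_{i-1}\in[1/R,R]$ for $i\ge2$. The levels $k_1,\dots,k_p$ then lie in $[j_0,n]$. Sum over $k_p,k_{p-1},\dots,k_2$ in turn, using (6) with $b=1/p,2/p,\dots,(p-1)/p$. The remaining sum is $\sum_{k_1}1/(k_1+1)=\log n-O(1)$. The limit in the lemma is therefore at least
$$p!\,(1-\eta)^{p-1}\prod_{i=1}^{p-1}F_R(i/p).$$
As $R\to\infty$, $F_R(i/p)\to p^2/(i(p-i))$. Let $\eta\to0$ and use (4). $\square$

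### D.2. Proof of Theorem 3

Put one step with zero reward before the chain $Z$, and index it by $0$. It has two actions, neither of which affects the later states. The target policy always takes the action $a^*$. The behavior policy takes it with probability $\epsilon=L^{-p-1}$. All later steps have a single action and the reward
$$r_t=n^{-1/p}g(Z_t)q_t(Z_t)\in[0,1].$$
Then $w_t=1$ for $t\ge1$, so $n^{1/p}\hat v_{\rm SIS}=S$.

Let $I_t=\mathbf 1\{\sigma=t\text{ or }a_0=a^*\}$. The trajectory likelihood ratio is $\rho=\mathbf 1\{a_0=a^*\}/\epsilon$, and $a_0$ is independent of $Z$. For $t\ge1$ this gives
$$\mathbb E[\rho\,|\,X_t,I_t]=\frac{I_t}{\epsilon+(1-\epsilon)q_t(Z_t)} .$$
The denominator is at least $q_t(Z_t)$. Hence $n^{1/p}\hat v_\phi\le B$ when $a_0\ne a^*$, and $\hat v_\phi\le L$ always. It follows that
$$n\,\mathbb E[\hat v_\phi^p]\le\mathbb E[B^p]+n/L .$$
Take $n$ large and then $L$ large. Lemma 5 gives the first claim.

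For $p=2$ and large $L$, we have $n(v^\pi)^2=(\mathbb E B)^2<9$. Also $n\,\mathbb E[\hat v_\phi^2]\ge\mathbb E[S^2]/8$ by Theorem 1, and this tends to infinity with $n$. So $(v^\pi)^2/\mathbb E[\hat v_\phi^2]\to0$. $\square$

### D.3. Proof of Theorem 4

**Lemma 6.** *Let $Z_1,\dots,Z_L$ be a finite Markov chain. Fix a total order on the pairs $(t,z)$, and let $\sigma$ be the time of the highest pair visited. Let $B\ge0$ be a function of the path with $\mathbb E B>0$. For each $\epsilon\in(0,1)$, there are a finite problem with deterministic transitions and a constant $c_\epsilon>0$ such that, on every path,*
$$c_\epsilon\hat v_{\rm IS}=B,\qquad\lim_{\epsilon\to0}c_\epsilon\hat v_{\rm SIS}=\sum_t\mathbb E[B\mathbf 1\{\sigma=t\}|Z_t].$$
*The target policy is Markov if every value of $Z_t$ with more than one possible successor determines $Z_{1:t}$.*

*Proof.* Use horizon $2L$, and let $Z_0$ be a fixed initial state. At step $2t-1$ the state is $Z_{t-1}$, the action is $Z_t$, and the reward is zero. The behavior policy draws this action from the law of the chain. At step $2t$ the state is $Z_t$ and there is a single action. The reward is $\epsilon^m$, where $m$ is the rank of $(t,Z_t)$ counted from the top.

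Let $G>0$ be the return, and let $c_\epsilon=\mathbb E[B/G]$. Consider the law on paths with density $B/(c_\epsilon G)$ relative to the behavior law. Its successive conditional distributions define a policy $\pi$; on histories of probability zero, let $\pi=\mu$. Under the last hypothesis, the state determines the history whenever there is a choice, so $\pi$ is Markov.

Now $\rho_{1:2L}=B/(c_\epsilon G)$. Therefore $c_\epsilon\hat v_{\rm IS}=B$ and
$$c_\epsilon\hat v_{\rm SIS}=\sum_t\mathbb E[B\,r_{2t}/G\,|\,Z_t].$$
On each of the finitely many paths, $r_{2t}/G\to\mathbf 1\{\sigma=t\}$. $\square$

*Proof of part 2.* Apply Lemma 6 to the chain and the variable $B$ of Appendix D.1, with $p=2$. Order the pairs by level, with $\star$ lowest, and break ties in favor of earlier times. This reproduces the time $\sigma$ used there. Lemma 5 gives the claim.

*Proof of part 1.* Let $u=\sqrt2-1$. Fix an integer $d\ge1$ and put $\theta=u^{1/d}$. Draw $\ell\in\{0,\dots,n\}$ with $\Pr(\ell=i)=c\,\theta^{2i}$, and set $B=\theta^{-\ell}$. Using an independent fair coin, let $(J,J')$ be $(\ell+d,\ell)$ or $(\ell,\ell+d)$.

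The chain has three consecutive phases:

1. For $k=1,\dots,n+d$, the state is $\star$ if $J\ge k$, and $(J,J')$ otherwise.
2. For one step, the state is $(J,J')$.
3. For $k=n+d,\dots,1$, the state is $\star$ if $J'\ge k$, and $(J,J')$ otherwise.

In the first two phases, the time and state determine the past. From the second phase on, they determine the future. So the process is Markov and satisfies the last hypothesis of Lemma 6.

Rank the $\star$ states above all others and in increasing order of their level $k$, breaking ties arbitrarily. The highest pair visited is then the $\star$ state at level $\ell+d$, in the phase selected by the coin. For $d\le k\le n+d$,
$$\Pr(J\ge k)=\Pr(J'\ge k)\le\frac c2\,\theta^{2(k-d)}\,\frac{1+u^2}{1-\theta^2}.$$
At a $\star$ state of such a level, in either phase, we obtain
$$\mathbb E[B\mathbf 1\{\sigma=t\}\,|\,Z_t=\star]=\frac{\frac c2\,\theta^{k-d}}{\Pr(J\ge k)}\ge\frac{1-\theta^2}{1+u^2}\,\theta^{-(k-d)} .$$

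Each path visits the $\star$ states up to level $\ell+d$ in one phase and up to level $\ell$ in the other. We use the inequality
$$\sum_{i=0}^m\theta^{-i}\ge\frac{\theta^{-m}-1}{1-\theta},$$
which also holds for the empty sum when $m<0$. Taking $m=\ell$ and $m=\ell-d$, the limit $S$ in Lemma 6 satisfies
$$S\ge\frac{1+\theta}{1+u^2}\big((1+u)B-2\big)\ge\frac{1+\theta}{2}(1+\sqrt2)\,B-4 .$$
The last step uses $(1+u)/(1+u^2)=(1+\sqrt2)/2$.

Since $1-\theta^2\le c\le1$, we have $\mathbb E[B^2]=c(n+1)\to\infty$ as $n\to\infty$, while $\mathbb E[B]\le1/(1-\theta)$. Hence the squared mean is negligible, and
$$\liminf_{n\to\infty}\frac{\|S\|_2}{\|B\|_2}\ge\frac{1+\theta}{2}(1+\sqrt2).$$
As $d\to\infty$, we have $\theta\to1$, and the square of the right side tends to $3+2\sqrt2$. $\square$

### D.4. Proof of Corollary 2

We may assume $V\ge0$. Let $B=\max_t\mathbb E[V|X_t]$, attained first at time $\sigma$. Put $Y_t=B\mathbf 1\{\sigma=t\}$ and $S=\sum_t\mathbb E[Y_t|X_t]$. By Lemma 4,
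$$\mathbb E[B^2]=\sum_t\mathbb E\big[Y_t\,\mathbb E[V|X_t]\big]=\mathbb E[VS]\le\sqrt8\,\|V\|_2\|B\|_2 .$$

Conversely, suppose the corollary holds with a constant $C$. For the variables $B$ and $S$ of Lemma 5 with $p=2$,
$$\mathbb E[S^2]\le\mathbb E\big[B\max_t\mathbb E[S|Z_t]\big]\le\sqrt C\,\|B\|_2\|S\|_2 .$$
Lemma 5 then forces $C\ge8$. $\square$
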